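# Estimated Function Values: Noisy Optimal Losses Give a 1/T Rate and Biased Ones Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic Polyak method SPS₊ needs the loss of every sample at a solution. Garrigos, Gower and Schaipp proposed replacing these values by estimates, and found no advantage over SGD for the resulting method, FUVAL. We determine how much any method can gain from such estimates. For convex $G$-Lipschitz losses in dimension $d$, a solution within distance $D$, and estimates with noise level $\nu$ and bias $b$, the minimax error after $T$ samples is, up to absolute constants,

$$\min\Big\{\frac{GD}{\sqrt T},\ \frac{GD\sqrt d+\nu d}{T}+b\sqrt{\frac dT}\Big\}.$$

In fixed dimension, noise of any constant size therefore allows a $1/T$ rate, without smoothness, strong convexity or interpolation. Any constant bias restores the $1/\sqrt T$ rate. The matching methods are built from the step size of FUVAL, and one subgradient per sample suffices up to a logarithm. We also show that no method is optimal for all bias levels at once. Our results concern sample and oracle complexity, and we report no experiments.

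## 1 Introduction

We study the stochastic problem

$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d}f(w),\qquad f(w):=\mathbb E_{x\sim\mathcal D}[f_x(w)],\tag{1}$$

where $f$ is finite and every $f_x$ is convex and $G$-Lipschitz. A point $w^0$ with $\|w^0-w^*\|\le D$ is given. We write $f_*=f(w^*)$, and $\nabla f_x$ is a fixed measurable choice of subgradient.

Given a sample $x_t$ and a target $s_t$, the SPS₊ update is

$$w^{t+1}=w^t-\frac{(f_{x_t}(w^t)-s_t)_+}{\|\nabla f_{x_t}(w^t)\|^2}\nabla f_{x_t}(w^t).$$

Garrigos, Gower and Schaipp [GGS23, Theorem 2.3] prove the rate $GD/\sqrt T$ when $s_t=f_{x_t}(w^*)$. The rest of their paper tries to work with estimates of these values.

Their guarantee does not survive errors in $s_t$, even centered ones. Take $f_x(w)=|w|$ with $\nabla f_x(0)=1$, and let $s_t=\pm\nu$ with equal probability. A negative target sends the iterate to $\pm\nu$, so $\mathbb Ef(w^t)\ge\nu/2$ for every $t\ge1$. We ask what the best method could do with the same information.

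### 1.1 Noise and Bias

We separate the error of an estimate into two parts.

**Assumption 1.1 (Estimated optimal losses).** The pairs $(x_t,s_t)$, $t=0,\dots,T-1$, are independent copies of $(x,s)$, where $x\sim\mathcal D$ and

$$s=f_x(w^*)+\zeta+\beta .$$

The *bias* $\beta$ is any random variable with $\mathbb E\beta^2\le b^2$. Conditionally on $x$, the *noise* $\zeta$ satisfies one of the following:

1. it has mean zero and $|\zeta|\le\nu$;
2. it is symmetric and $\mathbb P(|\zeta|\le\nu\mid x)\ge1/2$.

The second case includes Gaussian and Cauchy noise. The law of $\zeta$ may depend on $x$, and $\beta$ may depend on both $x$ and $\zeta$.

A *method* is any randomized map from the $T$ pairs $(f_{x_t},s_t)$ to a point $\hat w$. It may inspect the sampled functions in full. Let $\mathcal E$ be the infimum over methods of the supremum of $\mathbb E[f(\hat w)-f_*]$ over all problems with parameters $(d,G,D,\nu,b)$.

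**Theorem 1.2 (Minimax rate).** For all $d,T\ge1$, $G,D>0$ and $\nu,b\ge0$,

$$\frac{\mathcal R}{404}\le\mathcal E\le1100\,\mathcal R,\qquad\mathcal R:=\min\Big\{\frac{GD}{\sqrt T},\ \frac{GD\sqrt d+\nu d}{T}+b\sqrt{\frac dT}\Big\}.$$

The lower bound is Theorem 2.1. The upper bound follows from Theorem 3.3 and the classical bound $GD/\sqrt T$ for averaged SGD.

Estimates thus give a large gain over SGD exactly when

$$T\gg d,\qquad \nu\ll GD\sqrt T/d,\qquad b\ll GD/\sqrt d .$$

Compared with exact values, noise is free up to the level $GD/\sqrt d$, which does not shrink with $T$. When $T\gg d$, bias is free only up to $GD/\sqrt T$.

For an extreme example, suppose $f_x(w^*)\in[0,B]$ and that we see only one random bit per sample, equal to $1$ with probability $f_x(w^*)/B$. Multiplying this bit by $B$ gives $\nu=B$ and $b=0$. One such bit per sample changes the rate from $1/\sqrt T$ to $1/T$.

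### 1.2 Background

The stochastic Polyak step size was developed in [BZK20, LVLL21]. With exact optimal losses, [GGL+25] extends the analysis of [GGS23] to smooth problems without interpolation, and proposes the losses of a teacher model as estimates.

With lower bounds in place of the optimal losses, Polyak methods may converge only to a neighborhood of the solution [LVLL21, OD25]. Decreasing step sizes restore convergence at the rate $1/\sqrt T$ [OLL22, JS23]. These works analyse particular methods. We know of no earlier minimax analysis with noisy optimal losses.

The closest results concern low-regret cutting planes. Following Sakaue's $O(\sqrt d)$ bound for online inverse optimization [Sak26a], Gupta et al. [GGL+26] obtain regret $O(D\sqrt d)$ when every cut keeps $w^*$. Passing the subgradient to their method whenever $f_{x_t}(w^t)>s_t$ gives our upper bound for $\nu=b=0$, and we claim no novelty for that case.

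Sakaue [Sak26b] allows invalid cuts, with a regret term that grows like the square root of their total violation. Under constant noise this total can be linear in $T$, so a direct application gives only $1/\sqrt T$. Our contribution is the pair of terms $\nu d/T$ and $b\sqrt{d/T}$, with matching bounds for both.

The proofs borrow several known ideas. The hard losses are of the type used in [ABRW12]. Proposition 2.2 uses a constrained risk argument [BL96], and a related price for not knowing $D$ appears in [CH24]. Polyak steps are viewed as gradient steps on surrogates in [GGS23, OD25]. Regularized Gibbs sampling was analysed for stochastic convex optimization in [GLL22], and leave-one-out arguments give rates without logarithms in [KL15]. Our online losses are a Huber version of those in MetaGrad [vEK16]. Section 3.4 uses the Online Newton Step [HAK07], which [STBO25] applied to inverse optimization.

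## 2 Lower bounds knowing estimates of the $f_x(w^*)$'s

Throughout this section we take $w^0=0$.

### 2.1 Testing viewpoint

For $\rho>0$ and a random sign $y$, let $\ell_y(v)=G|v-y\rho|$ on $\mathbb R$. Suppose $\mathbb Ey=a\theta$ with $a\in(0,1]$ and $\theta\in\{\pm1\}$. The mean loss equals $G(\rho-a\theta v)$ on $[-\rho,\rho]$ and increases with $|v|$ outside this interval. Its minimizer is $\theta\rho$, and

$$\ell_y(\theta\rho)=G\rho(1-y\theta),\qquad\mathbb E[\ell_y(v)-\ell_y(\theta\rho)]\ge Ga\rho\quad\text{if }\theta v\le0.\tag{2}$$

A method must identify $\theta$. Roughly, $N$ samples reveal it unless $a\lesssim N^{-1/2}$, and the estimates reveal it unless $G\rho\lesssim b+\nu N^{-1/2}$. The error in (2) is the product of these two quantities. This is why noise contributes $\nu/N$ while bias contributes $b/\sqrt N$.

### 2.2 Minimax analysis

**Theorem 2.1 (Lower bound).** We have $\mathcal E\ge\mathcal R/404$. This holds even if $|\beta|\le b$ and the noise is symmetric, bounded by $\nu$, independent of $x$ and of known law.

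*Proof.* We use two families of problems, each indexed by a uniformly random sign vector $\theta$.

*Rare samples.* Let $k=\min\{d,T\}$ and $\rho=D/\sqrt k$. For each $i\le k$, the sampled loss is $G|w_i-\theta_i\rho|$ with probability $1/(2T)$. With the remaining probability it is zero. Set $s=0$, which is exact for $w^*=(\rho\theta,0)$.

Coordinate $i$ is never sampled with probability $(1-\frac1{2T})^T\ge\frac12$. On that event $\theta_i$ is independent of $\hat w$, so $|\hat w_i-\theta_i\rho|$ has conditional mean at least $\rho$. Hence

$$\mathcal E\ge k\cdot\frac1{2T}\cdot\frac{G\rho}2=\frac{GD\sqrt k}{4T}.\tag{3}$$

This proves the theorem when $T\le d$ or $\nu=b=0$. Assume from now on that neither holds.

*Unbalanced signs.* Set

$$a=\frac1{10}\sqrt{\frac dT},\qquad G\rho=\min\Big\{\frac{GD}{\sqrt d},\ b+a\nu\Big\},\qquad m=(G\rho-b)_+\le a\nu .$$

A sample is $x=(i,y)$, where $i$ is uniform on $\{1,\dots,d\}$ and $\mathbb E[y\mid i]=a\theta_i$. Its loss is $f_x(w)=\ell_y(w_i)$. Then $w^*=\rho\theta$ has norm at most $D$. The estimate is

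$$s=G\rho-my\theta_i+\zeta,$$

where $\zeta$ is independent of $x$ and has density $q(z)=\frac1\nu\cos^2(\frac{\pi z}{2\nu})$ on $[-\nu,\nu]$. If $\nu=0$, take $\zeta=0$. By (2), $\beta=(G\rho-m)y\theta_i$, so $|\beta|\le b$.

Let $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_{L^2}$ be the Hellinger distance. It dominates total variation, and its square is subadditive over products. Flipping $\theta_i$ affects a sample only when its coordinate is $i$. Conditionally on that coordinate, it has two effects.

- It changes the law of $y$, by a Hellinger distance of $\sqrt{1+a}-\sqrt{1-a}\le\sqrt2\,a$.
- It shifts $s$, given $y$, by $2m$. The distance is at most $2m\|(\sqrt q)'\|_{L^2}=\pi m/\nu\le\pi a$. If $\nu=0$, then $m=0$ and there is no shift.

By the triangle inequality, the two laws of all $T$ observations satisfy

$$\mathsf h^2\le\frac Td(\pi+\sqrt2)^2a^2<\frac14 .$$

Their total variation distance is below $1/2$. Averaging over $\theta$ gives $\mathbb P(\theta_i\hat w_i\le0)\ge1/4$ for every $i$. Now (2) yields

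$$\mathcal E\ge\frac{Ga\rho}4\ge\frac1{400}\min\Big\{\frac{GD}{\sqrt T},\ \frac{\nu d}T+b\sqrt{\frac dT}\Big\}.\tag{4}$$

Since $\mathcal R$ is at most $GD\sqrt d/T$ plus this minimum, (3) and (4) give $\mathcal R\le404\,\mathcal E$. ∎

### 2.3 Not knowing the bias

SPS₊ has no parameters to tune. An optimal method for estimated values cannot share this property.

**Proposition 2.2 (Price of trusting the estimates).** Let $0<b\le2GD$ and $1\le K\le T$. Suppose a method has expected error at most $be^{-2K}/(16\sqrt T)$ on every problem with exact values. Then on some problem with no noise and bias $b$, its expected error is at least $\frac b8\sqrt{K/T}$.

*Proof.* Use the losses $\ell_y(w_1)$ with $\rho=b/(2G)$, and the estimates $s=G\rho(1-y)$. Let $P$ be the law of the observations when $\mathbb Ey=a:=1/(2\sqrt T)$. Let $Q$ be their law when $\mathbb Ey=-a'$, where $a':=\frac12\sqrt{K/T}$. The estimates are exact under $P$, and $|\beta|=b$ under $Q$.

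Let $A=\{\hat w_1\le0\}$. The hypothesis and (2) give $P(A)\le e^{-2K}/4$. By Cauchy–Schwarz,

$$Q(A)^2\le P(A)\,\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]=P(A)\Big(1+\frac{(a+a')^2}{1-a^2}\Big)^T\le P(A)e^{4K/3}\le\frac14 .$$

By (2), the error under $Q$ is at least $\frac12Ga'\rho=\frac b8\sqrt{K/T}$. ∎

Take $K=\frac15\log T$. A method with error $O(1/T)$ for exact values then has worst-case error $\Omega(b\sqrt{\log T/T})$ for every fixed $b\in(0,2GD]$. However small $b$ is, this eventually exceeds the error of SGD.

**Remark 2.3 (Learning the values).** In (2) with $\rho=D$, the optimal losses for $\theta=1$ and $\theta=-1$ differ by $2GD$ on every sample. As $a\to0$, the two laws of any fixed number of samples become indistinguishable. Every rule that predicts $f_x(w^*)$ from $T$ sampled losses thus has mean absolute error at least $GD/2$ on some problem. In the worst case, useful estimates must come from outside the sample.

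## 3 Matching the lower bound with the FUVAL step size

FUVAL [GGS23, Algorithm 1] multiplies the sampled gradient by

$$\min\Big\{c,\ \frac{(f_x(w)-s+\delta)_+}{\delta+\lambda\|\nabla f_x(w)\|^2}\Big\}.$$

We use this weight with $c=2$ and without the gradient term in the denominator:

$$\tau(w)=\min\Big\{2,\ \frac{(f_x(w)-s+\delta)_+}{\delta}\Big\}.\tag{5}$$

The shift by $\delta$ is what protects against noise. When $\delta\ge2\nu$ and $b=0$, every sample has mean weight $1$ at $w^*$, so the noise does not move the solution. We use this from four viewpoints, with proofs in Appendix B.

### 3.1 Surrogate viewpoint

Let $H$ be the Huber function and $\chi$ its derivative:

$$H(z)=\begin{cases}z^2/(2\delta),&|z|\le\delta,\\|z|-\delta/2,&|z|>\delta,\end{cases}\qquad\chi(z)=\max\{-1,\min\{1,z/\delta\}\}.$$

We will use the elementary bounds

$$H(z)\le|z|,\qquad\min\{z^2,\delta^2\}\le2\delta H(z),\qquad H(z')\le k^2H(z)\ \text{ if }|z'|\le k|z|,\ k\ge1.\tag{6}$$

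Define the surrogate loss

$$\phi(w)=f_x(w)-s+H(f_x(w)-s).$$

The map $z\mapsto z+H(z)$ is convex, nondecreasing and $2$-Lipschitz, so $\phi$ is convex and $2G$-Lipschitz. Since $\tau(w)=1+\chi(f_x(w)-s)$, the vector $\tau(w)\nabla f_x(w)$ is a subgradient of $\phi$.

Write $\Delta(w)=f_x(w)-f_x(w^*)$. The next lemma shows that the surrogate controls both the mean of $\Delta$ and its fluctuations.

**Lemma 3.1 (Curvature from estimated values).** Under Assumption 1.1, let $\delta>0$ satisfy $\delta\ge2\nu$. For every fixed $w$,

$$\mathbb E[\phi(w)-\phi(w^*)]\ge f(w)-f_*+\tfrac14\mathbb EH(\Delta(w))-\frac{b^2}\delta,\tag{7}$$

$$\mathbb E[\tau(w)\Delta(w)]\ge f(w)-f_*+\tfrac14\mathbb EH(\Delta(w))-\frac{b^2}{2\delta}.\tag{8}$$

The noise level enters only through the condition on $\delta$.

**Remark 3.2 (Common offsets are harmless).** Suppose $|\zeta|\le\nu$ and $\mathbb E[\zeta\mid x]=\mu$ for an unknown constant $\mu$. The proof of Lemma 3.1, with $\chi+\mu/\delta$ in place of $\chi$ inside the expectations, gives (7) and (8) with $f(w)-f_*$ multiplied by $1-\mu/\delta\ge1/2$. The next two theorems then lose only a factor $2$.

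### 3.2 Sampling viewpoint

Fix

$$\sigma=\frac\delta{3G},\qquad\alpha=\frac1{200\,\delta},$$

and let $\phi_t$ be the surrogate of $(x_t,s_t)$. The first method returns one draw $\hat w$ from the log-concave density

$$p(w)\propto\exp\Big(-\frac{\|w-w^0\|^2}{2\sigma^2}-\alpha\sum_{t=0}^{T-1}\phi_t(w)\Big).\tag{9}$$

**Theorem 3.3 (Optimal rate).** Under Assumption 1.1, for every $\delta>0$ with $\delta\ge2\nu$,

$$\mathbb E[f(\hat w)-f_*]\le\frac{900\,G^2D^2}{\delta T}+\frac{200\,\delta d}T+\frac{b^2}\delta .$$

In particular, $\delta=2\nu+GD/\sqrt d+b\sqrt{T/d}$ gives

$$\mathbb E[f(\hat w)-f_*]\le\frac{1100\,GD\sqrt d+400\,\nu d}T+201\,b\sqrt{\frac dT}.$$

For comparison, SGD with step size $\delta/G^2$ has error $O(G^2D^2/(\delta T)+\delta)$. Unbiased estimates multiply its second term by $d/T$.

### 3.3 An online viewpoint

The density (9) involves the whole of each sampled loss. The next method uses the same oracle as SPS₊, with one value and one subgradient per sample.

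**Algorithm 1.** Start from $p_0=\mathcal N(w^0,\sigma^2I)$. For $t=0,\dots,T-1$:

1. Let $w^t$ be the mean of $p_t$.
2. Draw $(x_t,s_t)$ and compute the weight $\tau_t$ in (5) at $w^t$.
3. Set $r_t(u)=\tau_t\langle\nabla f_{x_t}(w^t),w^t-u\rangle$ and $h_t(u)=-r_t(u)+\frac1{16}H(r_t(u))$.
4. Set $p_{t+1}(u)\propto p_t(u)e^{-\alpha h_t(u)}$.

**Theorem 3.4 (One subgradient per sample).** Let $d_T=d\log(1+T/d)$. Under Assumption 1.1, for every $\delta>0$ with $\delta\ge2\nu$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[f(w^t)-f_*]\le\frac{900\,G^2D^2}{\delta T}+\frac{101\,\delta d_T}T+\frac{b^2}{2\delta}.$$

This remains true if convexity is replaced by the star-convexity inequality $\langle\nabla f_x(w),w-w^*\rangle\ge\Delta(w)$.

The choice $\delta=2\nu+GD/\sqrt{d_T}+b\sqrt{T/d_T}$ gives the rate of Theorem 3.3 with $d_T$ in place of $d$. So the $1/\sqrt T$ rate of [GGS23, Theorem 2.3] can be improved to $O(\log T/T)$ in fixed dimension, under the same assumptions on the losses, even with noisy optimal values.

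### 3.4 Newton viewpoint

Clipping the weight can turn skewed, unbounded noise into bias. For such noise we remove the clipping and allow negative weights. Start from $A_0=G^2I$ and set

$$\tau_t=1+\frac{f_{x_t}(w^t)-s_t}\delta,\qquad v_t=\tau_t\nabla f_{x_t}(w^t),\qquad A_{t+1}=A_t+v_tv_t^\top .$$

Let $w^{t+1}$ be the projection of $w^t-20\delta A_{t+1}^{-1}v_t$ onto $\{w:\|w-w^0\|\le D\}$ in the norm induced by $A_{t+1}$. This method needs no sampling or integration.

**Theorem 3.5 (Finite variance).** Replace the condition on $\zeta$ in Assumption 1.1 by $\mathbb E[\zeta\mid x]=0$ and $\mathbb E[\zeta^2\mid x]\le\nu^2$. If $\delta\ge\max\{4GD,\nu,b\}$, then

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[f(w^t)-f_*]\le\frac{11\,\delta d\log(1+9T/d)}T+\frac{2b^2}\delta .$$

For $b=0$ and $\nu\ge GD$, Theorem 2.1 shows that the better of this method and SGD is optimal up to the logarithm.

## 4 Limitations

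Our lower bounds concern an unknown distribution, as in [GGS23, Theorem 2.3]. They do not cover many passes over a finite sum with known weights. The upper bounds use the weight of FUVAL, but not its update of $w$ or of the slack variables.

We have not analysed the cost of approximating the sampling and integration in Sections 3.2 and 3.3. We do not know whether the logarithm in Theorem 3.4 can be removed. The sharp rate for general finite-variance noise with $\nu\ll GD$ also remains open.

## A Auxiliary Lemmas

Call a density $p\propto e^{-V}$ *admissible* if $V(w)-\|w-w^0\|^2/(2\sigma^2)$ is convex and Lipschitz. Such a density has Gaussian tails, which justifies the differentiations and the integration by parts below. We use the following standard consequence of the Brascamp–Lieb inequality [BL76]: for admissible $p$ and locally Lipschitz $u\in L^2(p)$,

$$\operatorname{Var}_p(u)\le\sigma^2\,\mathbb E_p\|\nabla u\|^2.\tag{10}$$

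The first lemma is well known.

**Lemma A.1 (Mean energy).** If $p\propto e^{-V}$ is admissible, then $\mathbb E_pV\le V(w^*)+d$.

*Proof.* Convexity gives $V(w)-V(w^*)\le\langle\nabla V(w),w-w^*\rangle$ almost everywhere. Integration by parts shows that the right-hand side has mean $d$ under $p$. ∎

**Lemma A.2 (Adding one loss).** Let $p$ be admissible, let $h$ be convex and $3G$-Lipschitz, and let $p'\propto pe^{-\alpha h}$. Then

$$\mathbb E_p\Big[h-\frac1{20}H(h)\Big]\le\mathbb E_{p'}h\le-\frac1\alpha\log\mathbb E_pe^{-\alpha h}.$$

*Proof.* Note that $\sigma\|\nabla h\|\le\delta$ almost everywhere. Let $\bar h$ be $h$ clipped to $[-\delta,\delta]$. The gradient of $h-\bar h$ vanishes almost everywhere on $\{|h|\le\delta\}$, so (10) gives

$$\operatorname{Var}_p(h-\bar h)\le\delta^2\,p(|h|>\delta)\le\mathbb E_p\bar h^2 .$$

Also $\operatorname{Var}_p(\bar h)\le\mathbb E_p\bar h^2$. Together with (6), these imply

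$$\operatorname{Var}_p(h)\le4\,\mathbb E_p\bar h^2\le8\delta\,\mathbb E_pH(h).\tag{11}$$

For $\theta\in[0,\alpha]$, let $\Lambda(\theta)=\log\mathbb E_pe^{-\theta h}$. Let $\mathbb E_\theta$ refer to the admissible density proportional to $pe^{-\theta h}$, and put $m=\mathbb E_\theta h$. Then

$$\Lambda'=-m,\qquad\Lambda''=\operatorname{Var}_\theta(h),\qquad\Lambda'''=-\operatorname{Cov}_\theta\big(h,(h-m)^2\big).$$

By (10), $\operatorname{Var}_\theta((h-m)^2)\le4\delta^2\Lambda''$. Cauchy–Schwarz then gives $|\Lambda'''|\le2\delta\Lambda''$, so $\Lambda''(\theta)\le e^{2\delta\alpha}\Lambda''(0)$. Using (11) and $\alpha\delta=1/200$,

$$\mathbb E_ph-\mathbb E_{p'}h=\int_0^\alpha\Lambda''(\theta)\,d\theta\le\frac{8e^{1/100}}{200}\,\mathbb E_pH(h)\le\frac1{20}\mathbb E_pH(h).$$

This is the first inequality. The second is $\Lambda(\alpha)\le\alpha\Lambda'(\alpha)$, which holds because $\Lambda$ is convex and $\Lambda(0)=0$. ∎

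## B Missing Proofs

### B.1 Proof of Lemma 3.1

Condition on $x$ until the last step, and write $\xi=\zeta+\beta$. Both cases of Assumption 1.1 give $\mathbb E\chi(-\zeta)=0$ and $\mathbb P(|\zeta|\le\delta/2)\ge1/2$.

Fix $a\ge0$. The increment $\chi(a/2-\zeta)-\chi(-\zeta)$ is nonnegative, and it is at least $\chi(a)/2$ when $|\zeta|\le\delta/2$. Hence $\mathbb E\chi(a/2-\zeta)\ge\chi(a)/4$. Since $\chi$ is nondecreasing and $1/\delta$-Lipschitz,

$$\chi(a-\xi)\ge\chi(a/2-\zeta)-\frac{(|\beta|-a/2)_+}\delta .$$

The same argument applies to $a<0$ after changing all signs. For every real $a$ we obtain

$$\operatorname{sign}(a)\,\mathbb E\chi(a-\xi)\ge\frac{|\chi(a)|}4-\frac{\mathbb E(|\beta|-|a|/2)_+}\delta.\tag{12}$$

Integrate (12) over the interval between $0$ and $\Delta=\Delta(w)$. Since $\int_0^\infty(|\beta|-a/2)_+\,da=\beta^2$,

$$\mathbb E[H(\Delta-\xi)-H(-\xi)]\ge\tfrac14H(\Delta)-\frac{\mathbb E\beta^2}\delta .$$

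Next, multiply (12) at $a=\Delta$ by $|\Delta|$. Using $\Delta\chi(\Delta)\ge H(\Delta)$ and $|\Delta|(|\beta|-|\Delta|/2)_+\le\beta^2/2$,

$$\Delta\,\mathbb E\chi(\Delta-\xi)\ge\tfrac14H(\Delta)-\frac{\mathbb E\beta^2}{2\delta}.$$

Finally, $\phi(w)-\phi(w^*)=\Delta+H(\Delta-\xi)-H(-\xi)$ and $\tau(w)=1+\chi(\Delta-\xi)$. Averaging the last two displays over $x$ proves (7) and (8). ∎

### B.2 Proof of Theorem 3.3

For the analysis, draw one more independent pair $(x_T,s_T)$. Set $h_t=\phi_t-\phi_t(w^*)$ for $0\le t\le T$, and $\Delta_T=f_{x_T}-f_{x_T}(w^*)$. Let $p$ be the density (9) and let $p'\propto pe^{-\alpha h_T}$.

Since $|h_T|\le2|\Delta_T|$, (6) gives $H(h_T)\le4H(\Delta_T)$. The new pair is independent of $p$. Applying (7) and then Lemma A.2,

$$\mathbb E[f(\hat w)-f_*]-\frac{b^2}\delta\le\mathbb E\,\mathbb E_p\Big[h_T-\frac14H(\Delta_T)\Big]\le\mathbb E\,\mathbb E_p\Big[h_T-\frac1{20}H(h_T)\Big]\le\mathbb E\,\mathbb E_{p'}h_T .$$

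We have $p'\propto e^{-V}$ with

$$V(w)=\frac{\|w-w^0\|^2}{2\sigma^2}+\alpha\sum_{t=0}^Th_t(w).$$

This is symmetric in the $T+1$ pairs, and $V(w^*)\le D^2/(2\sigma^2)$. Exchangeability and Lemma A.1 give

$$\mathbb E\,\mathbb E_{p'}h_T=\frac1{T+1}\mathbb E\,\mathbb E_{p'}\sum_{t=0}^Th_t\le\frac{\mathbb E\,\mathbb E_{p'}V}{\alpha(T+1)}\le\frac{200\,\delta}T\Big(\frac{9G^2D^2}{2\delta^2}+d\Big).$$

This proves the first claim. For the second, use $\delta\ge GD/\sqrt d$ in the first term of the bound and $\delta\ge b\sqrt{T/d}$ in the last. ∎

### B.3 Proof of Theorem 3.4

*The normalizing constants are at most one.* Each $h_t$ in Algorithm 1 is convex, with Lipschitz constant at most $\frac{17}{16}\cdot2G\le3G$. So every $p_t$ is admissible. Because $w^t$ is the mean of $p_t$, we have $\mathbb E_{p_t}r_t=0$. Also $|h_t|\le\frac{17}{16}|r_t|$, so by (6),

$$\mathbb E_{p_t}\Big[h_t-\frac1{20}H(h_t)\Big]\ge\Big(\frac1{16}-\frac{(17/16)^2}{20}\Big)\mathbb E_{p_t}H(r_t)\ge0 .$$

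Lemma A.2 gives $\mathbb E_{p_t}e^{-\alpha h_t}\le1$. Multiplying over $t$ yields, for every sequence of samples,

$$\mathbb E_{p_0}\exp\Big(-\alpha\sum_{t<T}h_t\Big)\le1.\tag{13}$$

*Comparison with $w^*$.* Let $\kappa=d/(d+T)$ and $q=\mathcal N(w^*,\kappa\sigma^2I)$. Changing measure to $q$ in (13) and applying Jensen's inequality gives

$$-\alpha\sum_{t<T}\mathbb E_qh_t\le\mathrm{KL}(q\,\|\,p_0)\le\frac{D^2}{2\sigma^2}+\frac{d_T}2 .$$

Under $q$, the function $r_t$ has mean $r_t(w^*)$ and variance at most $4G^2\kappa\sigma^2\le\kappa\delta^2$. As $H'$ is $1/\delta$-Lipschitz, $\mathbb E_qh_t\le h_t(w^*)+\kappa\delta$. Moreover $T\kappa\le d_T$, because $z/(1+z)\le\log(1+z)$. Therefore

$$-\sum_{t<T}h_t(w^*)\le\frac{900\,G^2D^2}\delta+101\,\delta d_T.\tag{14}$$

*Return to the objective.* Put $\Delta_t=f_{x_t}(w^t)-f_{x_t}(w^*)$. Star-convexity and $\tau_t\ge0$ give $r_t(w^*)\ge\tau_t\Delta_t$. The map $z\mapsto z-H(z)/16$ is increasing, and $\tau_t\le2$. With (6), this gives

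$$-h_t(w^*)\ge\tau_t\Delta_t-\tfrac1{16}H(\tau_t\Delta_t)\ge\tau_t\Delta_t-\tfrac14H(\Delta_t).$$

The pair $(x_t,s_t)$ is independent of $w^t$. By (8), the conditional mean of the right-hand side is at least $f(w^t)-f_*-b^2/(2\delta)$. Take expectations in (14) and divide by $T$. ∎

### B.4 Proof of Theorem 3.5

Let $\eta=20\delta$ and $R_t=\langle v_t,w^t-w^*\rangle$. Nonexpansiveness of the projection gives

$$\|w^{t+1}-w^*\|_{A_{t+1}}^2\le\|w^t-w^*\|_{A_t}^2+R_t^2-2\eta R_t+\eta^2v_t^\top A_{t+1}^{-1}v_t .$$

We have $v_t^\top A_{t+1}^{-1}v_t=1-\det A_t/\det A_{t+1}\le\log(\det A_{t+1}/\det A_t)$. Summing, and bounding the determinant through the trace,

$$\sum_{t<T}\Big(R_t-\frac{R_t^2}{40\delta}\Big)\le\frac{G^2D^2}{40\delta}+10\,\delta d\log\Big(1+\frac1d\sum_{t<T}\tau_t^2\Big).\tag{15}$$

Condition on the past and drop the index $t$. Put $z=\langle\nabla f_x(w),w-w^*\rangle$, so that $R=\tau z$. Both $|z|$ and $|\Delta|$ are at most $2GD\le\delta/2$, and $0\le z-\Delta\le\delta$. Hence

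$$\Big(1+\frac\Delta\delta\Big)z\ge\Delta+\frac{\Delta^2}\delta+\frac{z-\Delta}2\ge\Delta+\frac{\Delta^2}\delta+\frac{(z-\Delta)^2}{2\delta}\ge\Delta+\frac{z^2}{3\delta}.$$

Now use $\tau=1+(\Delta-\zeta-\beta)/\delta$, $\mathbb E[\zeta z]=0$ and $|\beta z|\le z^2/6+3\beta^2/2$. These give

$$\mathbb ER\ge f(w)-f_*+\frac{\mathbb Ez^2}{6\delta}-\frac{3b^2}{2\delta}.$$

Furthermore,

$$\mathbb E[\tau^2\mid x]\le2\Big(\frac94+\frac{\nu^2}{\delta^2}\Big)+\frac{2\,\mathbb E[\beta^2\mid x]}{\delta^2}.$$

So $\mathbb E\tau^2\le9$ and $\mathbb ER^2\le\frac{13}2\mathbb Ez^2+\frac12b^2$. Since $13/80\le1/6$,

$$\mathbb E\Big[R-\frac{R^2}{40\delta}\Big]\ge f(w)-f_*-\frac{2b^2}\delta .$$

Take expectations in (15) and apply Jensen's inequality to the logarithm. The claim follows because $G^2D^2/(40\delta)\le\delta\le\delta d\log(1+9T/d)$. ∎
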